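\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\F}{\mathbb F}
\newcommand{\eqdef}{\triangleq}
\newcommand{\bch}{\mathrm{BCH}}
\newcommand{\bfs}{\bm{s}}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}

\title{The Exact Covering Radius of Long Primitive Narrow-Sense BCH Codes
over $\F_p$ for Odd $p$ and Designed Distance at Least $9p+2$}
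\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94B15, 94B75, 11T71, 12F10}
\keywords{covering radius, nonbinary BCH codes, deep cosets, discriminants,
Galois groups of linear systems}

\begin{document}

\begin{abstract}
Let \(p\) be an odd prime, and let \(C\) be the primitive narrow-sense BCH
code over \(\F_p\) of length \(p^m-1\) and designed distance \(\delta\),
normalized so that \(\delta\not\equiv1\pmod p\).  Assume that
\(\delta\geq9p+2\) and \(p^m>2((\delta-1)!)^4\).  We prove that the covering
radius of \(C\) equals \(\delta\) when \(m\) is even and \(\delta\) is either
odd or divisible by \(p\), and equals \(\delta-1\) otherwise.  In the first
case we also list all cosets of weight \(\delta\).  The dependence on the
parity of \(m\), which does not occur for long binary BCH codes, comes from
the discriminant of the locator polynomial.
\end{abstract}

\maketitle

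\section{Introduction}

The covering radius of a linear code is the number of parity-check columns
needed, in the worst case, to express a syndrome;
see~\cite{CHLL} for the general theory.

\begin{definition}
Let \(C\) be a linear code over \(\F_p\) with parity-check matrix \(H\).  The
\emph{coset weight} \(\ell(\bfs)\) of a syndrome \(\bfs\) is the least number
of columns of \(H\) whose \(\F_p\)-span contains \(\bfs\).  The
\emph{covering radius} of \(C\) is
\[
        R(C)\eqdef\max_{\bfs}\ell(\bfs),
\]
and a syndrome attaining this maximum is called \emph{deep}.
\end{definition}

Let \(p\) be a prime, and put \(q\eqdef p^m\) and \(F\eqdef\F_q\).  We write
\(\bch_p(\delta,m)\) for the primitive narrow-sense BCH code over \(\F_p\) of
length \(q-1\) and designed distance \(\delta\).  Its parity-check columns are
\[
        h(a)\eqdef(a^i)_{i\in I}\quad(a\in F^*),
        \qquad
        I\eqdef\{i:1\leq i\leq\delta-1,\ p\nmid i\},
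\]
and \(a\) is called the \emph{locator} of \(h(a)\).  If
\(\delta\equiv1\pmod p\), the designed distances \(\delta\) and \(\delta-1\)
define the same code.  We therefore always assume that
\(\delta\not\equiv1\pmod p\).

For \(p=2\) the covering radius of the long codes is known.  After upper
bounds of Helleseth and Tiet\"av\"ainen~\cite{Helleseth,Tietavainen},
Vl\u{a}du\c{t} and Skorobogatov~\cite{VS} showed that it is \(\delta-1\), in
the present normalization, for all large \(m\).  Cohen~\cite{Cohen} obtained
an explicit range of \(m\) by reducing the problem to the splitting of one
polynomial.

Recent work has gone on to the generalized covering radii \(R_t\) of
Elimelech, Firer, and Schwartz~\cite{EFS}.  Essayag and
Zabokritskiy~\cite{EZ} proved that \(R_2=8\) for the binary
triple-error-correcting codes with \(m\geq5\).  Belinsky and
Zabokritskiy~\cite{BZ} gave bounds at all orders, and Xiong, Yip, and
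Zullo~\cite{XYZ} determined \(R_2\) for all long binary primitive BCH codes.
Since \(R_2\) of a binary code is the ordinary covering radius of its span
over \(\F_4\), these results give exact covering radii of certain nonbinary
cyclic codes.

For the nonbinary primitive BCH codes themselves, even the ordinary covering
radius has remained undetermined.  The lower bound \(\delta-1\) follows from
the BCH bound.  Asymptotic upper bounds go back to the thesis of
Kaipainen~\cite{Kaipainen}, and the problem left was to decide between
\(\delta-1\) and \(\delta\).  Franken and Cohen~\cite{FC} adapted the
splitting method to \(p=3\).  They proved that the radius is \(7\) for
\(\delta=8\) and even \(m\geq20\), and that it is \(13\) for \(\delta=14\) and
\(m\geq46\).  To our knowledge, there was no odd \(p\) for which the exact
value was known for an unbounded set of designed distances.

We determine it for every odd prime and all but finitely many designed
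distances.

\begin{theorem}
\label{thm:main}
Let \(p\) be an odd prime, let \(\delta\geq9p+2\) with
\(\delta\not\equiv1\pmod p\), and suppose that \(p^m>2((\delta-1)!)^4\).  Then
\[
 R\bigl(\bch_p(\delta,m)\bigr)=
 \begin{cases}
 \delta,&\text{if \(m\) is even and \(\delta\) is odd},\\
 \delta,&\text{if \(m\) is even and \(p\mid\delta\)},\\
 \delta-1,&\text{otherwise}.
 \end{cases}
\]
\end{theorem}

Thus the binary value \(\delta-1\) does not always persist, and the radius
need not stabilize as \(m\) grows.  When the larger value occurs, we can name
every coset responsible for it.

\begin{theorem}
\label{thm:deep}
Keep the hypotheses of Theorem~\ref{thm:main}, and let \(m\) be even.
\begin{enumerate}
\item If \(\delta\) is odd, the deep syndromes are the \((q-1)/2\) vectors
\((0,\ldots,0,\gamma)\) with \(\gamma\) a nonsquare of \(F\).
\item If \(\delta\) is even and \(p\mid\delta\), the deep syndromes are the
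\((p-1)q(q-1)/2\) vectors \(\mu\bigl(h(a)+h(a^q)\bigr)\) with
\(\mu\in\F_p^*\) and \(a\in\F_{q^2}\setminus F\).
\end{enumerate}
\end{theorem}

The plan of the proof is taken from~\cite{EZ}.  That paper first confines the
difficulty to a thin set of syndromes, using the classification of Charpin,
Helleseth, and Zinoviev~\cite{CHZ}.  It then prescribes some locators and
finds the others as roots of completing polynomials.  A decisive point there
is that the quadratic resolvent of a completing polynomial is ramified, so
that splitting the polynomial does not enlarge the constant field.  In odd
characteristic this can fail.  For two explicit families of syndromes the
square class of the discriminant is forced, and this accounts for the first
two lines of Theorem~\ref{thm:main}.  The underlying rigidity of discriminants
in characteristic \(p\) is familiar from work on the M\"obius function of
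polynomials~\cite{Swan,CCG,SS}.

Most of our work goes into showing that nothing else obstructs.  We read the
coefficient of a column as the order of a rational function at its locator.  A
double zero then raises the degree by two but costs only one column, which
buys free parameters.  For most syndromes, three generic double zeros and one
generic pole force the completing polynomial to have the full symmetric group.
If they do not, the locator polynomials contain a large family of the form
\(f+B\,U(x^p)\).  The critical points of \(f/B+U(x^p)\) do not depend on
\(U\), so we can split them first and then choose \(U\) to turn some of them
into double zeros.  One critical point left over supplies a transposition.
Apart from syndromes of weight at most two, it is only in the two families
above that none is left over.

Section~\ref{sec:prelim} proves the lower bounds and the dichotomy just
described.  Section~\ref{sec:upper} treats both sides of the dichotomy, and
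Section~\ref{sec:extremal} treats the two remaining families.  The theorems are
assembled in Section~\ref{sec:main}.  Appendix~\ref{sec:galois} proves the
Galois-theoretic criteria.

\section{Preliminaries and the structural reduction}
\label{sec:prelim}

From now on the hypotheses of Theorem~\ref{thm:main} are in force.  Put
\[
        D\eqdef\delta-1,\qquad k\eqdef\lfloor D/p\rfloor,
\]
so that \(p\nmid D\) and \(k\geq9\).  We call every
\(\bfs=(s_i)_{i\in I}\in F^I\) a syndrome; the upper bounds below show in
particular that the columns span \(F^I\).  The rule \(s_{pi}\eqdef s_i^p\)
defines \(s_i\) for all \(1\leq i\leq D\).  The notation \(h(a)\) is used for
\(a\) in any extension of \(F\), and \(h(0)=\bm0\).

Let \(L\) be an extension of \(F\), with algebraic closure \(\overline L\).
For a nonzero \(\phi\in L(x)\), define
\[
 P_i(\phi)\eqdef\sum_{a\in\overline L}\ord_a(\phi)\,a^i,
 \qquad
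 h(\phi)\eqdef\bigl(P_i(\phi)\bigr)_{i\in I}
 =\sum_{a\in\overline L}\ord_a(\phi)\,h(a),
\]
where \(0^0=1\).  Then \(P_{pi}(\phi)=P_i(\phi)^p\), and at infinity
\begin{equation}
\label{eq:logder}
        \frac{\phi'}{\phi}=\sum_{i\geq0}P_i(\phi)\,x^{-i-1}.
\end{equation}

\subsection{The discriminant obstruction}

We begin with the BCH bound and its case of equality.

\begin{lemma}[Equality in the BCH bound]
\label{lem:bch}
Let \(\mathcal A\) be a nonempty finite subset of an extension of \(F\), let
\(c_a\in\F_p^*\) for \(a\in\mathcal A\), and suppose that
\(\sum_ac_aa^i=0\) for \(0\leq i<\nu\).  Then \(|\mathcal A|\geq\nu+1\).  If
equality holds, then \(\gamma\eqdef\sum_ac_aa^\nu\) is nonzero, and
\(\Lambda\eqdef\prod_a(x-a)\) satisfies
\begin{equation}
\label{eq:disc}
 \disc\Lambda=(-1)^{\nu(\nu+1)/2}\,\gamma^{\nu+1}\prod_{a\in\mathcal A}c_a^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
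Write \(\sum_ac_a/(x-a)=A/\Lambda\), where \(A\) is a nonzero polynomial.  The
expansion at infinity is \(\gamma x^{-\nu-1}+O(x^{-\nu-2})\), so
\(\deg\Lambda\geq\nu+1\).  In the case of equality \(A=\gamma\), and hence
\(\Lambda'(a)=\gamma/c_a\).  Multiplying over \(a\) gives~\eqref{eq:disc}.
\end{proof}

\begin{definition}
\label{def:extremal}
A \emph{top syndrome} is a vector \((0,\ldots,0,\gamma)\) with
\(\gamma\in F^*\).  A \emph{pair syndrome} is a vector
\(\mu(h(a)+h(a^q))\) with \(\mu\in\F_p^*\) and \(a\in\F_{q^2}\setminus F\).
A syndrome is \emph{extremal} if it is a top syndrome, or if it is a pair
syndrome and \(p\mid D+1\).  An extremal syndrome is \emph{obstructed} if
\(m\) is even and one of the following holds:
\begin{enumerate}
\item it is a top syndrome, \(D\) is even, and \(\gamma\) is a nonsquare;
\item it is a pair syndrome, \(p\mid D+1\), and \(D\) is odd.
\end{enumerate}
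\end{definition}

\begin{proposition}[Lower bounds]
\label{prop:lower}
An extremal syndrome has coset weight at least \(D\).  An obstructed syndrome
has coset weight at least \(D+1\).
\end{proposition}

\begin{proof}
Take a shortest representation of the syndrome, with \(n\) locators in
\(F^*\).  Note that every element of \(\F_p\) is a square in \(F\) when \(m\)
is even.

For a top syndrome, adjoin the point \(0\), if necessary, so that the
coefficients sum to zero.  Lemma~\ref{lem:bch} applies with \(\nu=D\) and
gives \(n+1\geq D+1\).  If \(n=D\), then \(\Lambda\) splits over \(F\), so its
discriminant is a square.  For even \(m\) and even \(D\),
equation~\eqref{eq:disc} then shows that \(\gamma\) is a square.

For a pair syndrome, adjoin \(a\) and \(a^q\) with coefficient \(-\mu\), and
then adjoin \(0\) as before.  The power sums of orders \(0,\ldots,D\) vanish.
Since \(p\mid D+1\), so does the power sum of order \(D+1\).
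Lemma~\ref{lem:bch} applies with \(\nu=D+2\) and gives \(n+3\geq D+3\).
Suppose that \(n=D\).  Frobenius acts on the roots of \(\Lambda\in F[x]\) as a
transposition, so \(\disc\Lambda\) is a nonsquare.  The element \(\gamma\) of
the lemma lies in \(F\).  For even \(m\) and odd \(D\), the right-hand side
of~\eqref{eq:disc} is therefore a square, a contradiction.
\end{proof}

\subsection{Representations over regular extensions}

An extension \(K/L\) is \emph{regular} if \(K\) and \(\overline L\) are
linearly disjoint over \(L\).  Purely transcendental extensions are regular,
and regularity is transitive.

\begin{definition}
A \emph{regular representation} of \(\bfs\) is an identity
\[
        \bfs=\sum_{j=1}^Dc_jh(a_j),\qquad c_j\in\F_p^*,
\]
in which \(a_1,\ldots,a_D\) are distinct elements of a regular extension of
\(F\).
\end{definition}

The next lemma is the only place where the size of \(F\) is used.  The device
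of selecting a component by a smooth point and then applying the estimate of
Cafure and Matera also appears in~\cite{XYZ}.

\begin{lemma}[Specialization]
\label{lem:special}
If \(\bfs\) has a regular representation, then \(\ell(\bfs)\leq D\).
\end{lemma}

\begin{proof}
Let \(X\subseteq\mathbb A^D\) be defined by the \(D-k\) equations
\(\sum_jc_jx_j^i=s_i\), \(i\in I\).  The Jacobian matrix at
\((a_1,\ldots,a_D)\) is \((ic_ja_j^{i-1})_{i,j}\).  Up to nonzero row and
column factors, it consists of \(D-k\) rows of an invertible Vandermonde
matrix.  Thus \(X\) is smooth of dimension \(k\) at this point.

By regularity, the Zariski closure of the point over \(F\) is geometrically
irreducible.  By smoothness, it lies in exactly one geometric component
\(X_0\) of \(X\).  Hence \(X_0\) is stable under Frobenius and is defined over
\(F\).  It has dimension \(k\), and B\'ezout's inequality~\cite{Heintz} bounds
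its degree by \(D!\).

An absolutely irreducible affine variety over \(\F_q\) of dimension \(k>0\)
and degree \(d\) has a rational point whenever
\(q>\max\{2(k+1)d^2,2d^4\}\)~\cite[Corollary~7.4]{CM}.  This holds because
\(q>2(D!)^4\).  A point of \(X(F)\) expresses \(\bfs\) by at most \(D\)
columns, since zero or repeated coordinates only lower the count.
\end{proof}

\subsection{Linear systems}

A \emph{linear system} over \(L\) is a nonzero finite-dimensional subspace
\(\V\subseteq L[x]\).  Its \emph{degree} is the largest degree of a member.
Its \emph{rank} is the dimension of its span over \(L(x^p)\), the field of
constants of \(d/dx\).  Recall that rational functions are independent over
\(L(x^p)\) if and only if their Wronskian is nonzero.  We call \(\V\)
\emph{birational} if its members have no common root in \(\overline L\) and
their quotients generate \(\overline L(x)\) over \(\overline L\).

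If \(f_0,\ldots,f_d\) span \(\V\) and \(t_1,\ldots,t_d\) are indeterminates,
we call
\[
        f_0+t_1f_1+\cdots+t_df_d
\]
a \emph{generic member}.  Let \(G(\V)\) be its Galois group over
\(\overline L(t_1,\ldots,t_d)\).  This group does not depend on the spanning
list, since any two generic members agree after scaling, changing variables,
and adjoining unused indeterminates.

The roots of a generic member of a birational system are transcendental over
\(L\).  If \(G(\V)\) is the full symmetric group, then the Galois groups over
\(L(t_1,\ldots,t_d)\) and \(\overline L(t_1,\ldots,t_d)\) coincide, so the
splitting field is regular over \(L\).

\begin{proposition}[Galois groups of linear systems]
\label{prop:galois}
Let \(\V\) be a birational linear system of degree \(n\).  Then its generic
member is separable.  Moreover, \(G(\V)=S_n\) in each of the following cases.
\begin{enumerate}
\item[(a)] Over \(\overline L\), some member of degree \(n\) has one double
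root and \(n-2\) simple roots.
\item[(b)] The rank of \(\V\) is at least three.
\item[(c)] We have \(p=3\), the rank of \(\V\) is two, and
\(\V\supseteq\V_0+x^3\V_0\) for a system \(\V_0\) of rank two with no common
root.
\end{enumerate}
Finally, \(G(\V)\supseteq A_n\) in the following case.
\begin{enumerate}
\item[(d)] We have \(n\geq p+3\), and some member is squarefree of degree
\(n-p\) over \(\overline L\).
\end{enumerate}
\end{proposition}

Criteria of this kind are classical in the study of hyperplane sections of
curves, and (b) is essentially the theorem of Ballico and Hefez on reflexive
curves~\cite{BH,Rathmann}.  A full proof is given in
Appendix~\ref{sec:galois}.

\subsection{The locator spaces of a syndrome}

Fix \(\bfs\in F^I\).  Put \(S\eqdef\sum_{i=1}^Ds_iz^i\) and
\[
 M\eqdef\{\sigma\in F[z]:z\sigma'+S\sigma\equiv0\pmod{z^{D+1}}\}.
\]
The congruence encodes Newton's identities.  For \(N\geq D\), define
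\[
 \Gamma_N\eqdef\{f\in F[x]:\deg f\leq N,\ z^Nf(1/z)\in M\},
\]
and let \(\Gamma_N(L)\) be the span of \(\Gamma_N\) over \(L\).

\begin{lemma}[Locator spaces]
\label{lem:spaces}
Let \(N\geq D\).
\begin{enumerate}
\item A polynomial \(f\in L[x]\) of degree exactly \(N\) lies in
\(\Gamma_N(L)\) if and only if \(h(f)=\bfs\).
\item The space \(\Gamma_N\) has dimension \(k+1+N-D\).  It contains a monic
polynomial of degree \(N\) and every polynomial of degree less than \(N-D\).
Also \(x\Gamma_N\subseteq\Gamma_{N+1}\).
\item Every nonconstant member of \(\Gamma_{D+1}\) has degree congruent to
\(D+1\) modulo \(p\).
\item There are \(g_1,\ldots,g_r\in F[x]\), independent over \(L(x^p)\) for
every \(L\), and integers \(n_1\geq\cdots\geq n_r\geq1\) such that the
polynomials \(x^{pj}g_i\), \(0\leq j<n_i\), form a basis of \(\Gamma_{D+1}\).
\end{enumerate}
\end{lemma}

\begin{proof}
If \(\deg f=N\) and \(\sigma=z^Nf(1/z)\), then
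\(-z\sigma'/\sigma=\sum_{i\geq1}P_i(f)z^i\).  This proves~(1).

For monic \(f\), Newton's identities express \(P_i(f)\) as \(-i\) times the
coefficient of \(x^{N-i}\), plus a polynomial in the preceding coefficients.
We can therefore choose the coefficients successively so that
\(P_i(f)=s_i\) for all \(i\in I\).  This gives \(\sigma_0\in M\) with
\(\sigma_0(0)=1\).  A polynomial \(\sigma\) lies in \(M\) exactly when
\(\sigma/\sigma_0\) is congruent modulo \(z^{D+1}\) to a combination of
\(1,z^p,\ldots,z^{kp}\).  Part~(2) follows.

If \(\sigma\in M\) has order \(j\leq D\) at zero, the coefficient of \(z^j\)
in the defining congruence shows that \(p\mid j\).  This proves~(3).

Finally, \(M\) is an \(F[z^p]\)-module.  For each residue class modulo \(p\),
choose a member \(\sigma_i\) of \(M\) whose degree is least in that class.
The products \(z^{pj}\sigma_i\) of degree at most \(D+1\) form a basis of the
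part of \(M\) of degree at most \(D+1\).  The \(\sigma_i\) are independent
over \(L(z^p)\) because their degrees are incongruent.  Passing to reciprocal
polynomials gives~(4).
\end{proof}

Let \(y_1,y_2,y_3\) be indeterminates, put \(L_0\eqdef F(y_1,y_2,y_3)\), and
define
\[
 \Gamma^\circ\eqdef
 \{f\in\Gamma_{D+1}(L_0):f(y_j)=f'(y_j)=0\text{ for }j=1,2,3\}.
\]

\begin{lemma}[The dichotomy]
\label{lem:dichotomy}
Either \(\Gamma^\circ\) has rank at least two, or there is a monic
\(g\in F[x]\) with
\begin{equation}
\label{eq:chain}
        g,\ x^pg,\ \ldots,\ x^{7p}g\in\Gamma_{D+1}.
\end{equation}
\end{lemma}

\begin{proof}
We have \(\dim\Gamma^\circ\geq(k+2)-6\geq5\).  Suppose that its rank is one.
Write its members as \(\sum_iU_i(x^p)g_i\) with \(\deg U_i<n_i\).  Any two
nonzero members are proportional over \(L_0(x^p)\), so one of the coordinates
\(U_i\) is injective on \(\Gamma^\circ\).  Hence \(n_1\geq5\), and
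\(\Gamma^\circ\) contains \(g_1\prod_j(x-y_j)^p\).

Every member is therefore of the form \(U_1(x^p)g_1\), and \(U_1\) vanishes at
the three points \(y_j^p\).  Thus \(k-4\leq\dim\Gamma^\circ\leq n_1-3\), which
gives \(n_1\geq k-1\geq8\).  Take for \(g\) the monic scalar multiple of
\(g_1\).
\end{proof}

\section{The upper bound for nonextremal syndromes}
\label{sec:upper}

\subsection{Three double zeros and a pole}

\begin{proposition}[The first alternative]
\label{prop:pole}
If \(\Gamma^\circ\) has rank at least two, then \(\bfs\) has a regular
representation.
\end{proposition}

\begin{proof}
We first show that the six functionals \(f\mapsto f(y_j)\) and
\(f\mapsto f'(y_j)\) are independent on \(\Gamma_{D+1}(L_0)\).  The subspace
cut out by the conditions at \(y_1,\ldots,y_{j-1}\) contains \(\Gamma^\circ\)
and is defined over \(F(y_1,\ldots,y_{j-1})\).  It therefore contains two
polynomials over that field with nonzero Wronskian.  The Wronskian does not
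vanish at the indeterminate \(y_j\), so the two conditions at \(y_j\) lower
the dimension by two.

Choose \(A_j,A_j^*\in\Gamma_{D+1}(L_0)\) dual to these six functionals.  Let
\(w\) be a new indeterminate, and put \(L\eqdef L_0(w)\) and
\[
 \phi_w\eqdef\frac1{x-w}
 -\sum_{j=1}^3\left(\frac{A_j(x)}{y_j-w}-\frac{A_j^*(x)}{(y_j-w)^2}\right).
\]
Both \(\phi_w\) and \(\phi_w'\) vanish at each \(y_j\).  With
\(Y\eqdef\prod_j(x-y_j)\), we obtain a linear system
\[
        \V\eqdef\frac{x-w}{Y^2}\,\spn_L\bigl(\Gamma^\circ\cup\{\phi_w\}\bigr).
\]
Fix \(f_1,f_2\in\Gamma^\circ\) with Wronskian \(W\neq0\).  We check four
properties of \(\V\).

\emph{The degree is \(D-4\).}  This is clear if \(\Gamma^\circ\) has a member
of degree \(D+1\).  Otherwise one of the \(A_j,A_j^*\) has degree \(D+1\), by
Lemma~\ref{lem:spaces}(2).  The six functions \((y_j-w)^{-1}\) and
\((y_j-w)^{-2}\) are independent over \(L_0\), so the polynomial part of
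\(\phi_w\) then has degree \(D+1\).

\emph{There is no common root.}  A common root \(\xi\) is a root of
\((x-w)f_1\), so either \(\xi=w\) or \(\xi\) is algebraic over \(L_0\).  The
polynomial \((x-w)\phi_w\) takes the value \(1\) at \(w\).  If \(\xi\) is
algebraic over \(L_0\) and differs from the \(y_j\), then \(\phi_w(\xi)\),
viewed as a function of \(w\), has a pole at \(w=\xi\) and is nonzero.
Finally, \(\phi_w''(y_j)\) has a triple pole at \(w=y_j\), because \(p\) is
odd.  Hence \(\phi_w\) has order exactly two at \(y_j\).

\emph{The system is birational.}  By L\"uroth's theorem, the quotients of its
members generate a field \(\overline L(\chi)\).  This field contains
\(f_1/f_2\) and \(\phi_w/f_2\).  Suppose that \(\chi(\xi)=\chi(w)\) for a point
\(\xi\) of the projective line.  Then \(f_1/f_2\) takes the same value at
\(\xi\) and \(w\), so \(\xi\) is finite and transcendental over \(L_0\).
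Moreover, \(\xi\) is a pole of \(\phi_w/f_2\).  The only such pole is \(w\),
and it is simple.  Thus \(\chi\) has degree one.

\emph{The rank is at least three.}  At \(x=w\), the Wronskian of
\(f_1,f_2,\phi_w\) has the nonzero leading term \(2W(w)(x-w)^{-3}\).

By Proposition~\ref{prop:galois}(b), a generic member \(f\) of \(\V\) has
\(D-4\) distinct roots \(a_1,\ldots,a_{D-4}\) in a regular extension of \(L\).
They are transcendental over \(L\), so they differ from \(w\) and the \(y_j\).
The function \(Y^2f/(x-w)\) differs by \(O(x^{-1})\) from a polynomial of
degree \(D+1\) in the span of \(\Gamma_{D+1}\).  By~\eqref{eq:logder}, the two
have the same power sums of orders \(1,\ldots,D\).
Lemma~\ref{lem:spaces}(1) now gives
\[
        \bfs=-h(w)+2\sum_{j=1}^3h(y_j)+\sum_{j=1}^{D-4}h(a_j),
\]
which is a regular representation.
\end{proof}

\subsection{Double zeros at critical points}

\begin{proposition}[The second alternative]
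\label{prop:critical}
Suppose that a monic \(g\in F[x]\) satisfies~\eqref{eq:chain}.  Then \(\bfs\)
is extremal, or \(\ell(\bfs)\leq2\), or \(\bfs\) has a regular representation.
\end{proposition}

We fix notation for the proof.  Put \(e\eqdef6\) if
\(p\nmid\ord_0(x^5g)\), and \(e\eqdef5\) otherwise.  Let
\(B\eqdef x^{e-1}g\).  Then \(p\nmid\ord_0B\), and
\(\ord_0B\equiv-1\pmod p\) when \(e=5\).  By Lemma~\ref{lem:spaces},
\begin{equation}
\label{eq:B}
 x^{pj}B\in\Gamma_{D+e}\quad(0\leq j\leq7),
 \qquad
 \deg B\equiv D+e\pmod p.
\end{equation}
Write \(B'/B=\Pi_1/\Pi\) in lowest terms, with \(\Pi\) monic.  The roots of
\(\Pi\) are simple.  They are the roots of \(B\) whose multiplicity is prime
to \(p\), and they include \(0\).  Define
\[
        \mathcal Df\eqdef\Pi f'-\Pi_1f=B\Pi\,(f/B)'.
\]
This operator is linear over the rational functions of \(x^p\), and its kernel
is the line spanned by \(B\).

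Choose a monic \(f_0\in\Gamma_{D+e}\) of degree \(D+e\).  For indeterminates
\(t_0,\ldots,t_{e-1}\), put
\[
        f_t\eqdef f_0+t_0+t_1x+\cdots+t_{e-1}x^{e-1},
        \qquad
        T\eqdef\mathcal Df_t.
\]
By Lemma~\ref{lem:spaces}(2), \(f_t\) lies in the span of \(\Gamma_{D+e}\).

\begin{lemma}[Splitting the critical points]
\label{lem:Tsplit}
The roots of \(T\) are simple and transcendental over \(F\), and the splitting
field of \(T\) over \(F(t_0,\ldots,t_{e-1})\) is regular over \(F\).
\end{lemma}

\begin{proof}
The polynomial \(T\) is a generic member of the system \(\mathcal T\) spanned
by \(\mathcal Df_0\) and the \(\mathcal Dx^j\), \(0\leq j<e\).  The members
\(\mathcal D1=-\Pi_1\) and \(\mathcal Dx=\Pi-x\Pi_1\) have no common root.
Put \(\theta\eqdef-\Pi/\Pi_1\) and
\[
        v_j\eqdef\frac{\mathcal Dx^j}{\mathcal D1}=x^j+jx^{j-1}\theta.
\]
Expanding gives
\[
        v_1^2-v_2=\theta^2,
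        \qquad
        v_3-3v_1v_2+2v_1^3=2\theta^3.
\]
The field generated by the \(v_j\) thus contains \(\theta\) and
\(x=v_1-\theta\).  Hence \(\mathcal T\) is birational.

If \(p\geq5\), then \(1,x,\ldots,x^4\) are independent over \(F(x^p)\).  The
rank of \(\mathcal T\) is then at least four, and
Proposition~\ref{prop:galois}(b) applies.

If \(p=3\), the rank of \(\mathcal T\) is at most two.  Let \(\mathcal T_0\)
be spanned by the \(\mathcal Dx^j\) with \(j<e-3\).  It has no common root,
and \(\mathcal T_0+x^3\mathcal T_0\subseteq\mathcal T\).  For \(e=6\) its rank
is two because \(1,x,x^2\) is a basis of \(F(x)\) over \(F(x^3)\).  For
\(e=5\) we have \(\ord_0B\equiv2\pmod3\), so \(B\) is not in the span of \(1\)
and \(x\) over \(F(x^3)\), and the rank is again two.
Proposition~\ref{prop:galois}(c) applies.
\end{proof}

\begin{lemma}[Counting the critical points]
\label{lem:Tdegree}
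If \(\deg T\leq e\), then \(\bfs\) is extremal or \(\ell(\bfs)\leq2\).
\end{lemma}

\begin{proof}
Put \(\rho\eqdef\deg\Pi\geq1\), and let \(\nu\) be the least index with
\(P_\nu(f_t)\neq P_\nu(B)\).  By~\eqref{eq:B}, \(\nu\geq1\).  Newton's
identities show that \(P_{D+1}(f_t)\) depends on \(t_{e-1}\) if
\(p\nmid D+1\), and that \(P_{D+2}(f_t)\) depends on \(t_{e-2}\) otherwise.
Thus \(\nu\leq D+2\), with equality only if \(p\mid D+1\).

Since \(T/(\Pi f_t)=f_t'/f_t-B'/B\), equation~\eqref{eq:logder} gives
\[
        \deg T=D+e+\rho-\nu-1.
\]
The hypothesis therefore says that \(\nu\geq D+\rho-1\).  In particular,
\(\rho\leq3\).  Recall that \(h(f_t)=\bfs\), and that \(h(B)\) is a
combination, with coefficients in \(\F_p^*\), of the vectors \(h(a)\) at the
\(\rho-1\) nonzero roots of \(\Pi\).

If \(\rho=1\), then \(h(B)=\bm0\) and \(\nu\geq D\), so \(\bfs\) is zero or a
top syndrome.  If \(\rho\geq2\), then \(\nu>D\) and \(\bfs=h(B)\).  When the
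roots of \(\Pi\) lie in \(F\), this gives \(\ell(\bfs)\leq2\).  Otherwise
\(\rho=3\), and the two nonzero roots are conjugate and have the same
multiplicity in \(B\).  Then \(\bfs\) is a pair syndrome, and \(\nu=D+2\)
forces \(p\mid D+1\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
By Lemma~\ref{lem:Tdegree}, we may assume that \(T\) has roots
\(b_1,\ldots,b_n\) with \(n>e\).  Let \(L\) be the splitting field in
Lemma~\ref{lem:Tsplit}.  The \(b_j\) are distinct and are not roots of \(B\).
By interpolation at \(b_1^p,\ldots,b_e^p\), there is \(U\in L[x]\) of degree
less than \(e\) such that
\[
        f^*\eqdef f_t+B\,U(x^p)
\]
vanishes at \(b_1,\ldots,b_e\).  It is monic of degree \(D+e\), since
\(\deg B+7p\leq D+e\).  Put \(Y\eqdef\prod_{j\leq e}(x-b_j)\), and consider
\[
        f_{u,v}\eqdef f^*+(u+vx^p)BY^p.
\]
As \(e+1\leq7\), these polynomials lie in the span of \(\Gamma_{D+e}\)
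by~\eqref{eq:B}.

For all values of \(u\) and \(v\), we have \(\mathcal Df_{u,v}=T\).  A
multiple root of \(f_{u,v}\) is therefore a root of \(T\).  Conversely, if
\(f_{u,v}(b_j)=0\), then \(b_j\) is a multiple root, and its multiplicity is
exactly two because it is a simple root of \(T\).  Also, \(f_{u,v}\) is prime
to \(B\): at a root of \(B\) it takes the same value as \(f_t\), and this
value involves \(t_0\).

It follows that
\[
        \V\eqdef Y^{-2}\spn_L\{f^*,\ BY^p,\ x^pBY^p\}
\]
is a linear system of degree \(D-e\) with no common root.  Its quotients
include \(x^p\) and \(f^*/(BY^p)\), and the latter has nonzero derivative.
Hence \(\V\) is birational.

For \(j>e\), the condition \(f_{u,v}(b_j)=0\) defines a line
\(u+vb_j^p=\text{constant}\).  No two of these lines are parallel, and the
degree of \(f_{u,v}\) drops for at most one value of \(v\).  Choose a point of
the line with \(j=e+1\) that avoids the other lines and this value.  Then
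\(f_{u,v}/Y^2\) has degree \(D-e\), one double root, and otherwise simple
roots.

By Proposition~\ref{prop:galois}(a), the generic member of \(\V\) has distinct
roots \(a_1,\ldots,a_{D-e}\), transcendental over \(L\), in a regular
extension of \(L\).  Since \(L/F\) is regular,
\[
        \bfs=2\sum_{j=1}^eh(b_j)+\sum_{j=1}^{D-e}h(a_j)
\]
is a regular representation.
\end{proof}

\section{The extremal syndromes}
\label{sec:extremal}

For an extremal syndrome, equation~\eqref{eq:disc} governs the discriminant of
every representation with \(D\) locators.  We construct a family with
alternating Galois group and choose the coefficients so that the discriminant
is a square.  The first lemma provides the necessary choice.

\begin{lemma}[Coefficients with prescribed quadratic character]
\label{lem:theta}
Let \(p\nmid\nu\) and \(\varepsilon\in\{1,-1\}\).  There are a purely
transcendental extension \(L/F\), a set \(\mathcal B\subseteq L\setminus F\)
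with \(|\mathcal B|\leq4\), and integers \(2\leq c_b\leq p-1\), such that
\[
        \Theta\eqdef\prod_{b\in\mathcal B}(x-b)^{c_b-1}
\]
is the derivative of a polynomial, \(\deg\Theta\equiv-\nu-1\pmod p\), and
\(\prod_bc_b\) has Legendre symbol \(\varepsilon\) modulo \(p\).
\end{lemma}

\begin{proof}
Translating \(x\) by a new indeterminate moves all roots out of \(F\), so we
may ignore that requirement.

Let \(p\geq5\).  The Legendre symbols of \(c(-\nu-c)\), \(c\in\F_p\), sum to
\(\pm1\), and \(p-2\geq3\) of them are nonzero.  Both signs therefore occur.
Choose \(c,c'\in\{1,\ldots,p-1\}\) with \(c+c'\equiv-\nu\pmod p\) such that
\(2cc'\) has symbol \(\varepsilon\), and take
\[
 \Theta=\frac{\bigl(x^c(x-1)^{c'}\bigr)'}{c+c'}
 =x^{c-1}(x-1)^{c'-1}\Bigl(x-\frac c{c+c'}\Bigr).
\]
The last root differs from \(0\) and \(1\), so \(\prod_bc_b=2cc'\).

Let \(p=3\).  If \(\nu\equiv2\), take \(\Theta=1\) or \(\Theta=x^3-x\).  If
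\(\nu\equiv1\), take
\[
        \Theta=x
        \qquad\text{or}\qquad
        \Theta=x(x-1)(x-t)\Bigl(x+\frac t{1+t}\Bigr),
\]
where \(t\) is an indeterminate.  Each of these has degree at most four and no
term in \(x^2\), so each is a derivative.  The product of the \(c_b\) is
\(2^{\deg\Theta}\), which takes both symbols in either case.
\end{proof}

\begin{proposition}[Unobstructed extremal syndromes]
\label{prop:extremal}
An extremal syndrome that is not obstructed has a regular representation.
\end{proposition}

\begin{proof}
For a top syndrome, put
\[
        \nu\eqdef D,\qquad\Pi\eqdef x,\qquad\gamma_0\eqdef s_D.
\]
For a pair syndrome \(\mu(h(a)+h(a^q))\) with \(p\mid D+1\), put
\[
        \nu\eqdef D+2,\qquad\Pi\eqdef x(x-a)(x-a^q),\qquad
        \gamma_0\eqdef\disc\Pi.
\]
In both cases \(p\nmid\nu\).  We can choose \(\Theta\) in
Lemma~\ref{lem:theta} so that
\[
 \Delta\eqdef(-1)^{\nu(\nu+1)/2}\,\gamma_0^{\nu+1}\,\disc\Pi\,
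 \prod_{b\in\mathcal B}c_b
\]
is a square in \(F\).  For odd \(m\), this is achieved by the choice of
\(\varepsilon\), since nonsquares of \(\F_p\) remain nonsquares in \(F\).  For
even \(m\), only the factor \(\gamma_0^{\nu+1}\disc\Pi\) matters.  It equals
\(s_D^{D+1}\) or \((\disc\Pi)^{D+4}\), and it is a square because the syndrome
is not obstructed.

Put \(Z\eqdef\Pi\prod_b(x-b)\), a polynomial with \(d\leq7\) distinct roots,
and put \(N\eqdef\nu+1+\deg\Theta\).  Then \(p\mid N\) and \(N\geq10p\), so
\(r\eqdef N/p-d\geq3\).  Start with an antiderivative of \(\Theta\) of degree
\(N-\nu\), and add a combination of \(1,x^p,\ldots,x^{p(d-1)}\) that makes it
vanish at the roots of \(Z\).  This gives \(\Psi\in L[x]\) with
\[
        \Psi'=\Theta,\qquad Z\mid\Psi,\qquad\deg\Psi<N-p.
\]
For \(\gamma\neq0\) and any polynomial \(U\), the polynomial
\[
        \Phi\eqdef\gamma\Psi+Z^pU(x^p)
\]
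has derivative \(\gamma\Theta\).  It therefore has multiplicity exactly
\(c_b\) at each \(b\in\mathcal B\), and all its other roots are simple.  Thus
\(\Phi=Z\Theta f\), where \(f\) has simple roots and is prime to \(Z\).

Consider the system
\[
 \V\eqdef(Z\Theta)^{-1}\spn_L\{\Psi,\ Z^p,\ x^pZ^p,\ \ldots,\ x^{pr}Z^p\}.
\]
It has degree \(n\eqdef\nu+1-d\geq p+3\) and no common root.  It is birational
because its quotients include \(x^p\) and \(\Psi/Z^p\), and the latter has
nonzero derivative.  Taking \(\gamma=1\) and \(\deg U=r-1\) gives a squarefree
member of degree \(n-p\).  By Proposition~\ref{prop:galois}(d),
\(G(\V)\supseteq A_n\).

Now let \(U\) be monic of degree \(r\) with indeterminate lower coefficients
\(\bm u\), and let \(\gamma=\gamma_0\lambda^{2\nu}\) for another indeterminate
\(\lambda\).  Then \(f\) is monic and is a generic member of \(\V\) over
\(L(\bm u,\gamma)\).  The extension
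\(\overline L(\bm u,\lambda)/\overline L(\bm u,\gamma)\) is cyclic and \(A_n\)
is perfect.  Hence the Galois group of \(f\) over
\(\overline L(\bm u,\lambda)\) still contains \(A_n\).

On the other hand,
\begin{equation}
\label{eq:minword}
        \frac{\Phi'}{\Phi}=\frac{\gamma}{Zf},\qquad\deg(Zf)=\nu+1.
\end{equation}
By~\eqref{eq:logder}, we have \(P_i(\Phi)=0\) for \(0\leq i<\nu\) and
\(P_\nu(\Phi)=\gamma\).  So~\eqref{eq:disc} applies to \(\Lambda=Zf\).  Modulo
squares in \(L(\bm u,\lambda)\), the discriminant of \(Zf\) equals
\(\disc\Pi\cdot\disc f\), because \(\mathcal B\subseteq L\).  Consequently
\(\disc f\) equals \(\Delta\) modulo squares and is itself a square.  The
Galois groups of \(f\) over \(L(\bm u,\lambda)\) and
\(\overline L(\bm u,\lambda)\) are therefore both \(A_n\), and the splitting
field \(K\) is regular over \(F\).

The roots of \(Zf/\Pi\) are \(D\) distinct elements \(a_1,\ldots,a_D\) of
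\(K\).  Let \(m_j\in\{1,\ldots,p-1\}\) be their multiplicities in \(\Phi\).
For a top syndrome, \eqref{eq:minword} gives
\(\sum_jm_jh(a_j)=(0,\ldots,0,s_D\lambda^{2D})\).  Scaling the locators, as
in~\cite{EZ}, yields
\[
        \bfs=\sum_{j=1}^Dm_j\,h(a_j/\lambda^2).
\]
For a pair syndrome, \eqref{eq:minword} gives \(h(\Phi)=\bm0\), and so
\[
        \bfs=-\mu\sum_{j=1}^Dm_j\,h(a_j).
\]
Both are regular representations.
\end{proof}

\section{Proof of the main theorems and outlook}
\label{sec:main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:deep}]
Let \(\bfs\) be a syndrome that is not obstructed.  By
Lemma~\ref{lem:dichotomy} and Propositions~\ref{prop:pole},
\ref{prop:critical}, and~\ref{prop:extremal}, either \(\ell(\bfs)\leq2\) or
\(\bfs\) has a regular representation.  Lemma~\ref{lem:special} then gives
\(\ell(\bfs)\leq D\).

Next let \(\bfs\) be obstructed.  We claim that \(\bfs+h(1)\) is not.  If
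\(D\) is even, all obstructed syndromes have first coordinate zero, while
\(\bfs+h(1)\) has first coordinate one.  If \(D\) is odd, all obstructed
syndromes are pair syndromes.  Two of them cannot differ by \(h(1)\): after
adjoining \(0\), this would give a nontrivial relation on at most six points,
contrary to Lemma~\ref{lem:bch} with \(\nu=D+1\).  Hence
\(\ell(\bfs)\leq D+1\), and Proposition~\ref{prop:lower} gives equality.

Top syndromes always have weight at least \(D\).  The covering radius is
therefore \(D+1=\delta\) if an obstructed syndrome exists and \(D=\delta-1\)
if none does.  In the first case, the deep syndromes are exactly the
obstructed ones.  Definition~\ref{def:extremal} now gives both theorems.  For
the count in Theorem~\ref{thm:deep}(2), Lemma~\ref{lem:bch} shows that a pair
syndrome determines \(\mu\) and \(\{a,a^q\}\).
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:lower} does not use \(\delta\geq9p+2\).
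Thus the value in Theorem~\ref{thm:main} is a lower bound for every designed
distance \(\delta\not\equiv1\pmod p\), as soon as the columns span \(F^I\).
The two ternary results of Franken and Cohen lie below our range of designed
distances, and both agree with the formula.
\end{remark}

Two restrictions remain besides the length of the code.  First, we do not
determine the radius for \(\delta\leq9p\).  With \(D\) distinct locators the
solution varieties have dimension \(\lfloor D/p\rfloor\), so a method based on
free parameters cannot reach \(\delta\leq p\).  We have not tried to optimize
the constant nine.  Second, the alphabet must be a prime field, because
coefficients are realized as orders of zeros and poles.  Over \(\F_{p^a}\),
expanding the coefficients in a basis produces \(a\) words over \(\F_p\) that
must share their locators.  This is a simultaneous covering problem of the
kind studied in~\cite{EZ,BZ,XYZ}, and it would be interesting to know whether
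the discriminant is still the only obstruction there.

\appendix

\section{Galois groups of linear systems}
\label{sec:galois}

This appendix proves Proposition~\ref{prop:galois}.  We may assume that \(L\)
is algebraically closed, and enlarging it does not change \(G\eqdef G(\V)\).
Let \(f_0,\ldots,f_d\) be a basis of \(\V\), and put \(f\eqdef\sum_it_if_i\)
with indeterminates \(\bm t=(t_0,\ldots,t_d)\).

Since \(x\) is a rational function of the quotients \(f_i/f_0\), the following
holds for \(\xi\) transcendental over \(L\) and \(\eta\) in any extension of
\(L(\xi)\):
\begin{equation}
\label{eq:separate}
 \bigl(f_i(\eta)\bigr)_i\text{ is proportional to }\bigl(f_i(\xi)\bigr)_i
 \quad\Longrightarrow\quad\eta=\xi.
\end{equation}

\begin{lemma}[Double transitivity]
\label{lem:2trans}
The polynomial \(f\) is separable, and \(G\) is doubly transitive.
\end{lemma}

\begin{proof}
A linear form in the \(t_i\) with coprime coefficients in \(L[x]\) is
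irreducible over \(L(\bm t)\), by Gauss's lemma.  Some \(f_i\) has nonzero
derivative, so \(f\) is separable.  So far we have used only that \(\V\) has
no common root and has rank at least two.

Let \(\xi\) be a root of \(f\).  It is transcendental over \(L\).  Solving
\(f(\xi)=0\) for \(t_0\) shows that \(L(\bm t,\xi)\) is the rational function
field \(L(\xi,t_1,\ldots,t_d)\), and that
\[
        f=\sum_{i=1}^dt_i\Bigl(f_i-\frac{f_i(\xi)}{f_0(\xi)}f_0\Bigr).
\]
By~\eqref{eq:separate} and the separability of \(f\), the greatest common
divisor of the expressions in parentheses is \(x-\xi\).  Gauss's lemma again
shows that \(f/(x-\xi)\) is irreducible over \(L(\bm t,\xi)\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:galois}]
By Lemma~\ref{lem:2trans}, \(G\) is primitive.  By Jordan's theorems, it is
\(S_n\) if it contains a transposition, and it contains \(A_n\) if it contains
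a \(p\)-cycle and \(n\geq p+3\)~\cite[Theorems~13.3 and~13.9]{Wielandt}.  We
find these cycles by specialization.  If \(f^*,g\in\V\) and \(f^*+\tau g\) is
separable of degree \(n\), then its Galois group over \(L((\tau))\) embeds in
\(G\) as a permutation group.  By Hensel's lemma, each simple root of \(f^*\)
lifts to a root fixed by this group.

(a) Let \(f^*\) be the given member, with double root \(y\), and choose \(g\)
with \(g(y)\neq0\).  The two roots of \(f^*+\tau g\) near \(y\) differ from
\(y\) by elements of valuation \(1/2\).  They are the roots of an irreducible
quadratic, which is separable because \(p\) is odd.  This gives a
transposition.

(b) Order the basis so that \(f_0,f_1\) have nonzero Wronskian.  In this part,
let \(y,t_2,\ldots,t_d\) be independent indeterminates, and determine
\(t_0,t_1\) by the equations \(f(y)=f'(y)=0\).  Since the rank is at least
three, \(f''(y)\neq0\).  Thus \(y\) is a simple root of \(f'\) and is
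separable over \(E\eqdef L(t_0,\ldots,t_d)\).  The field \(E\) has
transcendence degree \(d\) over the perfect field \(L\).  Hence the
differentials \(\mathrm dt_0,\ldots,\mathrm dt_d\) satisfy exactly one linear
relation up to scalars, in \(E\) and in any finite separable extension of
\(E\).  Differentiating \(f(y)=0\) shows that this relation is
\[
        \sum_if_i(y)\,\mathrm dt_i=0.
\]
Its coefficients are not proportional to constants.  So the \(t_i\) satisfy no
linear relation over \(L\).  In particular, \(f\) has degree \(n\) and has no
root in \(L\).

Let \(\eta\) be any multiple root of \(f\).  As it is transcendental over
\(L\), the equations \(f(\eta)=f'(\eta)=0\) express \(t_0,t_1\) in terms of
\(\eta,t_2,\ldots,t_d\).  These \(d\) elements are therefore algebraically
independent, and the preceding argument applies to \(\eta\) in place of \(y\).
It gives \(\sum_if_i(\eta)\,\mathrm dt_i=0\), and then \(\eta=y\)
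by~\eqref{eq:separate}.  After enlarging \(L\), part~(a) applies.

(c) Choose \(g_1,g_2\in\V_0\) with nonzero Wronskian.  Every member of \(\V\)
has the form \(U_1(x^3)g_1+U_2(x^3)g_2\) with rational functions \(U_1,U_2\).
Choose \(y\in L\) at which the Wronskian is nonzero and all these coefficients
are finite.  If a member and its derivative vanish at \(y\), then
\(U_1(y^3)=U_2(y^3)=0\), so the member is divisible by \((x-y)^3\).

The members of \(\V_0\) have degree at most \(n-3\).  Subtracting a suitable
one from a member of \(\V\) of degree \(n\), we obtain
\(f^*=(x-y)^3A\in\V\) with \(\deg A=n-3\).  We may add any member of \(\V_0\)
to \(A\).  By the first paragraph of the proof of Lemma~\ref{lem:2trans}, a
general choice makes \(A\) squarefree, with \(A(y)\neq0\) and with the same
degree.

Choose \(g\in\V_0\) such that \(g/A\) and its derivative are nonzero at \(y\).
At each of the three roots near \(y\), the derivative of \(f^*+\tau g\) equals
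\(\tau A\,(g/A)'\) and has valuation one.  At the other roots it is a unit.
The discriminant therefore has valuation three and is a nonsquare.  The local
Galois group thus contains an odd permutation.  It moves at most three roots,
so it is a transposition.

(d) Let \(f^*\) be squarefree of degree \(n-p\), and choose \(g\in\V\) of
degree \(n\) and prime to \(f^*\).  Then \(f^*+\tau g\) is irreducible over
\(L(\tau)\) with nonzero derivative, and so is separable.  It has \(n-p\)
roots in \(L[[\tau]]\).  By the Newton polygon, its other \(p\) roots have
valuation \(-1/p\) and are permuted transitively.  The local Galois group
therefore contains an element of order \(p\), which is a \(p\)-cycle.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH}
E.~Ballico and A.~Hefez, On the Galois group associated to a generically
\'etale morphism, Comm. Algebra 14 (1986), 899--909.

\bibitem{BZ}
Z.~V.~Belinsky and A.~L.~Zabokritskiy (Yohananov), Asymptotically tight bounds
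for generalized covering radii of binary primitive BCH codes at all higher
orders, arXiv:2608.23833 (2026).

\bibitem{CM}
A.~Cafure and G.~Matera, Improved explicit estimates on the number of
solutions of equations over a finite field, Finite Fields Appl. 12 (2006),
155--185.

\bibitem{CHZ}
P.~Charpin, T.~Helleseth, and V.~A.~Zinoviev, The coset distribution of
triple-error-correcting binary primitive BCH codes, IEEE Trans. Inform.
Theory 52 (2006), 1727--1732.

\bibitem{CHLL}
G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein, Covering Codes,
North-Holland, Amsterdam, 1997.

\bibitem{Cohen}
S.~D.~Cohen, The length of primitive BCH codes with minimal covering radius,
Des. Codes Cryptogr. 10 (1997), 5--16.

\bibitem{CCG}
B.~Conrad, K.~Conrad, and R.~Gross, Prime specialization in genus 0, Trans.
Amer. Math. Soc. 360 (2008), 2867--2908.

\bibitem{EFS}
D.~Elimelech, M.~Firer, and M.~Schwartz, The generalized covering radii of
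linear codes, IEEE Trans. Inform. Theory 67 (2021), 8070--8085.

\bibitem{EZ}
I.~B.~Essayag and A.~L.~Zabokritskiy (Yohananov), The exact second generalized
covering radius of binary primitive triple-error-correcting BCH codes,
arXiv:2608.07215 (2026).

\bibitem{FC}
R.~Franken and S.~D.~Cohen, The covering radius of some primitive ternary BCH
codes, in: Finite Fields and Applications, Lecture Notes in Comput. Sci. 2948,
Springer, 2004, 166--180.

\bibitem{Heintz}
J.~Heintz, Definability and fast quantifier elimination in algebraically
closed fields, Theoret. Comput. Sci. 24 (1983), 239--277.

\bibitem{Helleseth}
T.~Helleseth, On the covering radius of cyclic linear codes and arithmetic
codes, Discrete Appl. Math. 11 (1985), 157--173.

\bibitem{Kaipainen}
Y.~Kaipainen, On the Covering Radius of Long Non-Binary BCH Codes,
Ph.D. thesis, University of Turku, 1995.

\bibitem{Rathmann}
J.~Rathmann, The uniform position principle for curves in characteristic
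\(p\), Math. Ann. 276 (1987), 565--579.

\bibitem{SS}
W.~Sawin and M.~Shusterman, On the Chowla and twin primes conjectures over
\(\F_q[T]\), Ann. of Math. 196 (2022), 457--506.

\bibitem{Swan}
R.~G.~Swan, Factorization of polynomials over finite fields, Pacific J. Math.
12 (1962), 1099--1106.

\bibitem{Tietavainen}
A.~Tiet\"av\"ainen, On the covering radius of long binary BCH codes, Discrete
Appl. Math. 16 (1987), 75--77.

\bibitem{VS}
S.~G.~Vl\u{a}du\c{t} and A.~N.~Skorobogatov, Covering radius for long BCH
codes, Problemy Peredachi Informatsii 25 (1989), 38--45.

\bibitem{Wielandt}
H.~Wielandt, Finite Permutation Groups, Academic Press, New York, 1964.

\bibitem{XYZ}
M.~Xiong, C.~H.~Yip, and F.~Zullo, Asymptotic bounds on generalized covering
radii of binary primitive BCH codes, arXiv:2608.30961 (2026).

\end{thebibliography}

\end{document}
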